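# Lower bounds on preference hedging under lognormal risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the equilibrium investment model of De Gennaro Aquino, Desmettre, Havrylenko and Steffensen (2025), relative risk aversion $\gamma$ is a geometric Brownian motion having correlation $\rho$ with the stock, and conditional certainty equivalents are aggregated logarithmically. Their computations suggest that an equilibrium is the myopic policy plus a small hedging term. We show that no such approximation holds uniformly, for wealth-independent policies and a positive risk premium. At $\rho=0$ their system of equations has no positive solution. Under every finite position limit $L$, an equilibrium exists. If $L\to\infty$ and $\rho\neq0$ satisfies $\rho^2L\ln^{24}L\to0$, the hedging demand of every equilibrium, divided by $\rho L$, converges locally in $L^2$ to $-\mathbb E\sqrt{\gamma_T(\gamma_T-1)^+}/\mathbb E\gamma_T$. It can therefore diverge like $|\rho|^{-1+\varepsilon}$ as the correlation vanishes. For fixed $0<|\rho|<1$, with or without a limit, no bounded equilibrium is $o((\ln\ln\gamma)^{-2})$ as $\gamma\to\infty$, locally uniformly in time. Without a limit, if a bounded equilibrium approaches a constant at this rate, the absolute value of that constant is at least the Kelly fraction divided by $|\rho|$. Existence without a limit remains open for $0<|\rho|<1$.

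**Keywords:** preference uncertainty, time-inconsistency, hedging demand, position limits, Feynman–Kac kernels

## 1 Introduction

Dynamic portfolio rules are commonly read as a myopic demand plus a hedging correction. The first part is explicit and inversely proportional to risk aversion. The second usually requires numerical work, and it carries a factor $\rho$, the correlation between returns and the state being hedged. One thus expects hedging to be negligible when the correlation is weak, and the whole position to be small when risk aversion is large.

De Gennaro Aquino, Desmettre, Havrylenko and Steffensen (2025), henceforth DDHS, obtain such a decomposition when the state is risk aversion itself. Their investor computes a certainty equivalent conditional on each terminal preference state and then averages over these states. They prove a verification theorem and, for lognormal risk aversion, reduce the problem to a coupled nonlinear system. They do not prove that this system has a solution. Their numerical solution is close to the myopic rule, so a natural improvement would be a theorem that an equilibrium exists and is approximately myopic.

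This paper establishes limits to any such improvement. The obstruction comes from improbable states in which risk aversion is temporarily near zero and the investor takes large positions. Conditional on ending with risk aversion above one, expected utility can be dominated by paths that visit those states and return. The hedging demand at ordinary states is then set by the largest position held anywhere.

Our first contribution concerns solvability. At $\rho=0$ the system of DDHS has no positive solution, on any horizon (Proposition 4.1). With a position limit $|\pi|\le L$, a wealth-independent equilibrium exists for every correlation and horizon (Proposition 3.4).

Our second contribution is an exact asymptotic formula for all these equilibria (Theorem 4.2). When $L\to\infty$, $\rho\ne0$ and $\rho^2L\ln^{24}L\to0$,
$$
\widehat\pi=\text{myopic demand}-\rho L\left(\frac{\mathbb E\sqrt{\gamma_T(\gamma_T-1)^+}}{\mathbb E\gamma_T}+o(1)\right),
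$$
where expectations are conditional on the current state and the error tends to zero locally in $L^2$. The hedging demand is proportional to $L$ at states where the limit does not bind.

Our third contribution concerns fixed $0<|\rho|<1$ and includes the unconstrained model (Theorem 4.3). Every bounded wealth-independent equilibrium is worse than cash at high risk aversion $\gamma$, by an explicit multiple of $\gamma$. No such equilibrium decays like $o((\ln\ln\gamma)^{-2})$ locally uniformly in time, although the myopic demand is of order $1/\gamma$. If it approaches a constant at this rate, that constant is in absolute value at least $|\rho|$ times the largest equilibrium position. Without a limit, these are necessary conditions: we do not prove existence in that case.

**Related literature.** Averaging certainty equivalents over a static random risk aversion was proposed by Desmettre and Steffensen (2023); see also Balter and Schweizer (2024). Liang, Wang and Xia (2024) give existence and uniqueness conditions for that model. Cheng, Liang, Wang and Xia (2025) classify its deterministic equilibria. They show that cash is an equilibrium when mean risk aversion is infinite. They also show that raising risk aversion in the reverse hazard rate order lowers investment, whereas first-order dominance need not. For two preference regimes independent of the return shocks, Chen, Guan and Liang (2024) obtain an equilibrium lying between the two Merton fractions. In these works preference shocks are absent or uncorrelated with return shocks, so the term studied here does not arise.

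That stochastic coefficients can make expected utility infinite is well known (Kim and Omberg, 1996; Korn and Kraft, 2004). Proposition 4.1 is an instance of this phenomenon.

On the methodological side, the dominance of Feynman–Kac expectations by distant regions of high potential is classical (Freidlin, 1985). Here the potential depends on the unknown equilibrium, for which no useful modulus of continuity is available. We therefore need estimates that use only the size of the coefficients. Our gradient bound adapts to diffusions with drift the multiscale comparison of average velocities of Khanin, Khmelev and Sobolevskii (2003). Its first step uses Hölder's inequality in the manner of the Harnack inequalities of Wang (1997).

**Structure of the paper.** Section 2 states the model. Section 3 develops the estimates and characterizes equilibria. Section 4 contains the main results, and Section 5 concludes. The proofs are in the Appendix.

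## 2 Problem formulation

Let $B^1,B^2$ be independent Brownian motions and let $T>0$. The interest rate is $r$, and the stock satisfies
$$
dS_t/S_t=\mu_S\,dt+\sigma_S\big(\rho\,dB^1_t+\sqrt{1-\rho^2}\,dB^2_t\big),\qquad \theta:=(\mu_S-r)/\sigma_S>0 .
$$
Risk aversion is $e^{\widetilde Y_t}$, where $d\widetilde Y_t=\mu_Ydt+\sigma dB^1_t$ and $\sigma>0$. We use the normalized state $Y_t=(\widetilde Y_t+\mu_Y(T-t))/\sigma$, for which $dY_t=dB^1_t$. Write $\tau=T-t$, $Z=Y_T$, and let $p(s,\cdot)$ be the $\mathcal N(0,s)$ density. Set
$$
\gamma(z)=e^{\sigma z},\qquad q(z)=\gamma(z)-1,\qquad m(t,y)=\mathbb E_{t,y}\gamma(Z)=e^{\sigma y+\sigma^2\tau/2}.
$$

We describe a portfolio fraction $\pi$ by its exposure $a=\sigma_S\pi$. The Kelly exposure is $\theta$ and the myopic exposure is $\theta/m$. The excess log return over $[t,T]$ is
$$
R_t=\int_t^T\big(\theta a-\tfrac12a^2\big)ds+\int_t^Ta\,\big(\rho\,dB^1+\sqrt{1-\rho^2}\,dB^2\big).
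$$
The reward in Section 4 of DDHS is the expected logarithm of the CRRA certainty equivalent conditional on $Z$. With current wealth $X_t$, it equals $J=\ln X_t+r\tau-\mathcal L$, where
$$
\mathcal L(t,y)=\int_{\mathbb R}\frac{\ln h^z(t,y)}{q(z)}\,p(\tau,z-y)\,dz,\qquad h^z(t,y)=\mathbb E_{t,y}\big[e^{-q(z)R_t}\,\big|\,Z=z\big].\tag{2.1}
$$
Thus $\mathcal L$ is the loss relative to holding cash. The single value $z=0$ plays no role.

Fix a limit $K\in(0,\infty]$ on the exposure, so that $L=K/\sigma_S$. The model of DDHS has $K=\infty$.

**Definition 2.1 (Policy).** A policy is a bounded continuous function $a:[0,T)\times\mathbb R\to\mathbb R$ with $|a|\le K$. A deviation is a bounded continuous feedback $\tilde a$ with $|\tilde a|\le K$ and a well-defined wealth process. A deviation may depend on wealth.

**Definition 2.2 (Equilibrium).** Let $J^\delta$ be the reward from using $\tilde a$ on $[t,t+\delta)$ and $a$ afterwards. The policy $a$ is an equilibrium if $\limsup_{\delta\downarrow0}(J^\delta-J)/\delta\le0$ for every deviation and every initial state with $t<T$.

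We do not require continuity at $T$. For $K=\infty$, every bounded wealth-independent equilibrium in the sense of DDHS satisfies Definition 2.2.

## 3 Derivation of equilibrium controls

Constants $C,c>0$ may change from line to line. They may always depend on $\theta,\sigma,T$.

### 3.1 Preliminary definitions and estimates under conditional measures

For bounded measurable functions $b,V$ of $(t,y)$, define
$$
\mathcal E_{t,s}=\exp\Big(\int_t^sb\,dY+\int_t^s\big(V-\tfrac12b^2\big)du\Big),\qquad G(t,y;s,y')=p(s-t,y'-y)\,\mathbb E_{t,y}[\mathcal E_{t,s}\mid Y_s=y'].
$$
We say that $(b,V)$ has *size* $k$ if $|b|\le k$ and $|V|\le k^2$. Put $H=G(\cdot,\cdot;T,z)$, $U=\ln H$ and $w=\partial_yU$.

We use the following standard facts (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968; Freidlin, 1985). The kernel $G$ satisfies the Chapman–Kolmogorov identity, and $\mathcal E_{t,s}H(s,Y_s)$ is a martingale for $s<T$. The function $H$ belongs to $W^{1,2}_{j,\mathrm{loc}}$ for all $j<\infty$, so Itô's formula applies to it, and
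$$
H_t+\tfrac12H_{yy}+bH_y+VH=0.\tag{3.1}
$$
The interior estimates bound local Hölder norms of $H$ and $H_y$ in terms of $k$ and a local bound on $H$. In particular, for $\varrho k\le1$,
$$
|H_y(t,y)|\le C\varrho^{-1}\sup\{H(s,x):t\le s\le t+\varrho^2,\ |x-y|\le\varrho\}.\tag{3.2}
$$

For a policy $a$, integrating out $B^2$ in (2.1) shows that $H^z:=p(\tau,z-y)h^z$ is the kernel with coefficients
$$
b=-\rho qa,\qquad V=\tfrac12q\gamma a^2-q\theta a,\qquad q=q(z),\ \gamma=\gamma(z).\tag{3.3}
$$
With these coefficients, (3.1) is equation (4.6) of DDHS in our variables. We write $U^z,w^z$ for the corresponding $U,w$.

**Lemma 3.1 (Kernel bounds).** *Let $d=|y-y'|$.*

*(a) Condition $Y$, started from $(t,y)$, either on $Y_{t+s}=y'$ or on hitting $y'\neq y$ for the first time at $t+s$. In both cases, for $|n|\le2$,*
$$
\big|\ln\mathbb E\,\mathcal E_{t,t+s}^{\,n}\big|\le C\big(1+\|b\|_\infty d+(\|b\|_\infty^2+\|V\|_\infty)s\big).
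$$

*(b) If $(b,V)$ has size $k$, then $G(t,y;t+s,y')\le C(k+s^{-1/2})\,e^{s\sup V^+}$.*

*(c) If $(b,V)$ has size $k$, then*
$$
|\partial_y\ln G(t,y;t+s,y')|\le C\big(d/s+s^{-1/2}+k\ln^4(2+k^2s)\big).
$$

*Proof.* See Appendix A.1.

Let $\chi(x)$ be the multiple of $e^{-1/(1-x^2)}\mathbf 1_{|x|<1}$ with $\int\chi^2=1$. It is log-concave. For a given centre $y$, write $\langle f\rangle(s)=\int f(s,y+x)\chi^2(x)\,dx$.

**Lemma 3.2 (Energy and detours).** *Let $s'\le s<T$.*

*(a) For $0<\delta<1$,*
$$
\frac{1-\delta}2\int_{s'}^s\langle w^2\rangle\le\langle U\rangle(s')-\langle U\rangle(s)+\frac C\delta\int_{s'}^s\langle1+b^2+|V|\rangle.\tag{3.4}
$$

*(b) Suppose that $k\ge2$, that $(b,V)$ has size $C_0k$, and that $1+|z-x|\le C_0k(T-s)$. For $x_*\in\mathbb R$ let $\mathcal B=[s',s]\times[x_*-k^{-1/2},x_*+k^{-1/2}]$. Then, with $C$ depending on $C_0$,*
$$
U(s',x)\ge U(s,x)+(s-s')\Big(\inf_{\mathcal B}\big(V-\tfrac12b^2\big)-C\sqrt k\,\sup_{\mathcal B}|b|\Big)-Ck(1+|x-x_*|).\tag{3.5}
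$$

*Proof.* See Appendix A.2.

Two consequences will justify limits under the integral over $z$. If $|a|\le A$ with $A\ge1$, and $t_2<T$, then
$$
\Big|\frac{\ln h^z(t,y)}{q(z)}\Big|\le CA^2\big(1+\gamma(z)+|z-y|\big),\qquad \int_0^{t_2}\langle(w^z)^2\rangle\le C_{t_2}A^2\big(1+\gamma(z)+|z-y|\big)^2.\tag{3.6}
$$
The first bound is Lemma 3.1(a) when $q\ge1$. For $|q|\le1$, use the monotonicity of $q\mapsto q^{-1}\ln\mathbb E e^{-qR}$ and the bounds at $q=\pm1$. The second follows from (3.4) and Lemma 3.1(a).

### 3.2 Heuristic derivation of the hedging demand, and a rigorous substitute

Fix a terminal state with $\gamma>1$ and suppose that $\rho$ is small. Where $a=K$, the potential $V$ is about $k^2/2$ with $k=K\sqrt{\gamma(\gamma-1)}$. A path can reach this region from distance $D$ at an exponential cost of order $kD$, and it gains $k^2\tau/2$ by staying there. For large $k$ the detour dominates. Away from the region, $H$ nearly solves the heat equation, which suggests $H\approx\mathrm{const}\cdot e^{k^2\tau/2-ky}$ and $w\approx-k$.

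This paragraph is only motivation. The next lemma supplies the inequality that we use. It concerns a sequence of kernels, and all data may vary along the sequence.

**Lemma 3.3 (Transmission).** *Let $k\to\infty$, $D\asymp\ln k$, $\ell\in\mathbb R$ and $I=[t,t+D^3/k]\subset[0,T)$. Assume, uniformly for $s'\le s$ in $I$:*

*(C1) $(b,V)$ has size $O(k)$. On $I\times[\ell,\ell+D^3]$, $|b|\le\varepsilon k$ and $|V|\le\varepsilon k^2$, where $\varepsilon\ln^2D\to0$.*

*(C2) $U(s,\ell)\le U(s',\ell)-\frac12k^2(s-s')+o(kD)$.*

*(C3) $\sup_{x\ge\ell}U(s,x)\le U(s,\ell)+O(kD)$.*

*Then, for $y_1\le y_2$ with $y_i=\ell+D+O(1)$,*
$$
U(t,y_2)-U(t,y_1)\le-k(y_2-y_1)+o(k).
$$
*Consequently, for uniformly bounded log-concave weights $\psi$ supported in $\ell+D+O(1)$,*
$$
\int\psi(x)\,w(t,x)\,dx\le-k\int\psi(x)\,dx+o(k).\tag{3.7}
$$

*Proof.* See Appendix A.3.

Since $t$ may vary along the sequence, the conclusion is uniform in $t$ whenever the hypotheses are.

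### 3.3 Verification and existence

Define
$$
\bar w(t,y)=\int w^z(t,y)\,p(\tau,z-y)\,dz=\int\partial_y\ln h^z(t,y)\,p(\tau,z-y)\,dz .
$$
The two integrals agree because $\int\partial_yp(\tau,z-y)\,dz=0$.

**Proposition 3.4.** *Let $\rho\in[-1,1]$. A policy is an equilibrium if and only if, on $[0,T)\times\mathbb R$,*
$$
a=\Pi_K\Big(\frac{\theta+\rho\bar w}{m}\Big),\tag{3.8}
$$
*where $\Pi_K$ is the projection onto $[-K,K]$. If $K<\infty$, an equilibrium exists.*

*Proof.* See Appendix A.4.

For $K=\infty$, (3.8) is formula (4.5) of DDHS, and $\rho\bar w/m$ is their preference-hedging demand in units of exposure. The necessity of (3.8) lets us make statements about every equilibrium.

## 4 Application: lower bounds on equilibrium investment

### 4.1 Main results

We first show that the myopic rule is incompatible with the equations at low risk aversion.

**Proposition 4.1.** *Let $\rho\in[-1,1]$, let $I\subset[0,T)$ be a nondegenerate compact interval, and let $a$ be continuous with $\inf_{t\in I}|a(t,y)|/|y|\to\infty$ as $y\to-\infty$. Then for no $z>0$ does (3.1), with coefficients (3.3), have a positive classical solution on $I\times\mathbb R$. In particular, for $\rho=0$ the system (4.5)–(4.6) of DDHS has no positive classical solution.*

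*Proof.* See Appendix A.5.

One might try to recover the myopic rule by imposing a limit and relaxing it as the correlation vanishes. The next theorem identifies the outcome. Put
$$
\Psi(t,y)=\frac{\mathbb E_{t,y}\sqrt{\gamma(Z)(\gamma(Z)-1)^+}}{\mathbb E_{t,y}\gamma(Z)}\in(0,1).
$$

**Theorem 4.2 (Weak correlation).** *Consider a sequence of finite limits $K\to\infty$ and correlations $\rho\neq0$ with $\rho^2K\ln^{24}K\to0$. For each term let $a$ be any equilibrium. On each compact subset of $[0,T)\times\mathbb R$ the limit eventually does not bind, and*
$$
\frac{a-\theta/m}{\rho K}\longrightarrow-\Psi\qquad\text{in }L^2_{\mathrm{loc}}([0,T)\times\mathbb R).\tag{4.1}
$$
*Moreover, for every $t<T$ and $y\in\mathbb R$,*
$$
\frac{\mathcal L(t,y)}{K^2}\longrightarrow\frac\tau2\,\mathbb E_{t,y}\big[\gamma(Z)\mathbf 1_{\{\gamma(Z)>1\}}\big].\tag{4.2}
$$

*Proof.* See Appendix A.6.

We now fix the correlation and allow $K=\infty$.

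**Theorem 4.3 (Fixed correlation).** *Let $0<|\rho|<1$, $K\in(0,\infty]$ and $a_*=\min\{K,\theta/\rho^2\}$. Every equilibrium $a$ in the sense of Definition 2.2 has the following properties.*

*(R1) For every $t<T$, $\ \frac1\tau\int_t^T\sup_y|a(s,y)|\,ds\ge a_*$.*

*(R2) For every $t<T$,*
$$
\liminf_{y\to\infty}\frac{\mathcal L(t,y)}{m(t,y)}\ge\frac{1-\rho^2}2\,a_*^2\,\tau .
$$

*(R3) If a constant $\alpha$ satisfies*
$$
\sup_{t\le t_2}|a(t,y)-\alpha|=o\big((\ln y)^{-2}\big)\quad\text{as }y\to\infty,\ \text{for every }t_2<T,\tag{4.3}
$$
*then $|\alpha|\ge|\rho|\sup|a|\ge|\rho|a_*$. In particular, (4.3) fails for $\alpha=0$.*

*Proof.* See Appendix A.7.

### 4.2 Interpretation

In Theorem 4.2, take $K=|\rho|^{-2+\varepsilon}$ with $0<\varepsilon<1$. The hedging demand is then of order $|\rho|^{-1+\varepsilon}$ in $L^2$ on every compact rectangle of states. Taking instead $\rho K\to-c$ gives $a\to\theta/m+c\Psi$, for any prescribed $c\in\mathbb R$. The myopic rule is thus one of a continuum of limits. The states responsible have $m\lesssim1/K$, and the probability of reaching them from a fixed state decays faster than every power of $K$. A numerical scheme therefore cannot discard them merely because they are unlikely.

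DDHS use a Kelly fraction of $1.25$ and $|\rho|=0.6$. Without a limit, (R1) forces any bounded wealth-independent equilibrium to have $\sup|\pi|\ge3.47$. By (R3), if it settles as in (4.3), an arbitrarily risk-averse investor holds a long or short position of at least $2.08$ times her wealth. These bounds concern extreme states and do not determine the individual entries of their Table 1.

The constants leave little room for improvement. For $K\le\theta/\rho^2$, (R1) is an equality. In that case Lemma 3.1(b) and (3.6) give $\limsup_{y\to\infty}\mathcal L/m\le K^2\tau/2$, so (R2) is sharp up to the factor $1-\rho^2$. For $|\rho|=1$ and $K=\infty$, the constant $a=\theta$ has $\partial_y\ln h^z=\rho q\theta$ and hence solves (3.8). It attains the values that all three bounds take at $|\rho|=1$.

## 5 Conclusion

With lognormal risk aversion, the behavior of nearly risk-neutral future selves affects investment at states far from theirs. Under position limits and weak correlation we computed this effect for every wealth-independent equilibrium. At fixed $0<|\rho|<1$ we showed that it prevents bounded equilibria from decaying like the myopic demand.

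Two questions remain open. One is existence for $K=\infty$ and $0<|\rho|<1$. The other is whether the rate in (4.3) can be replaced by mere convergence.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Shift time so that $t=0$.

*Proof of (a).* A Brownian bridge $\beta$ from $0$ to $0$ satisfies $d\beta_u=-\beta_u\,du/(s-u)+dW_u$ for a Brownian motion $W$. By scaling and Minkowski's inequality, its drift has total variation $\sqrt s\,\zeta$ with $\|\zeta\|_{L^j}\le C\sqrt j$ for all $j\ge1$. So under the first conditioning $Y=y+W+A$, where $A$ has total variation at most $d+\sqrt s\,\zeta$ and $\zeta$ is sub-Gaussian with universal constants.

Under the second conditioning, $|Y-y'|$ is distributed as the norm of a three-dimensional Brownian bridge from $(d,0,0)$ to the origin (Williams, 1974). Itô's formula gives $|Y-y'|=d+W+A'+A''$, where $A'$ has total variation at most $d+\sqrt s\,\zeta$ and $A''$ is increasing. The terminal value is zero, so $A''_s\le|W_s|+\sqrt s\,\zeta$. The same decomposition therefore holds, with another sub-Gaussian $\zeta$.

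In both cases,
$$
\mathcal E^n\le\exp\Big(n\int b\,dW+2\|b\|_\infty(d+\sqrt s\,\zeta)+(\|b\|_\infty^2+2\|V\|_\infty)s\Big).
$$
Cauchy–Schwarz gives the upper bound. The lower bound follows from $\mathbb E\mathcal E^n\,\mathbb E\mathcal E^{-n}\ge1$.

*Proof of (b).* Over a time $s_1=\min(s,k^{-2})$, part (a) bounds the kernel by $\sup_{x\ge0} p(s_1,x)e^{C(1+kx)}\le Cs_1^{-1/2}$. Apply this on the last interval of length $s_1$. On the preceding interval the kernel has total mass at most $e^{s\sup V^+}$.

*Proof of (c). Step 1: short times.* We claim that
$$
|\partial_y\ln G(0,y;s,y')|\le Cs^{-1/2}(1+d^2/s)\qquad\text{if }k^2s\le1.\tag{A.1}
$$
By scaling take $s=1$ and $k\le1$. Let $f(u,x)=cG(u,x;1,y')$, with $c$ chosen by (b) so that $f\le1$ for $u\le1/2$. Put $n=2+d^2$, $\varrho=1/(2n)$ and $g=f(\varrho,Y_\varrho)$. By (a), $f(0,y)\ge e^{-Cn}$.

Let $0\le u\le\varrho^2$ and $|x-y|\le\varrho$. The variables $\mathcal E_{u,\varrho}^{\pm1}$ have $L^n$ norms at most $e^{Cn\varrho}\le C$. The density of $\mathcal N(x,\varrho-u)$ relative to $\mathcal N(y,\varrho)$ has $L^n$ norm at most $\sqrt2e^{n\varrho/2}\le C$. Since $0\le g\le1$, Hölder's inequality gives
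$$
f(u,x)\le C(\mathbb E_{u,x}g)^{1-1/n},\qquad \mathbb E_{u,x}g\le C(\mathbb E_{0,y}g)^{1-1/n},
$$
$$
\mathbb E_{0,y}g\le\mathbb E_{0,y}\big[(\mathcal E_{0,\varrho}\,g)^{1-1/n}\mathcal E_{0,\varrho}^{-(1-1/n)}\big]\le Cf(0,y)^{1-1/n}.
$$
Hence $f(u,x)\le Cf(0,y)^{1-3/n}\le Cf(0,y)$. Now (3.2) gives $|f_y(0,y)|\le Cnf(0,y)$, which is (A.1).

*Step 2: dyadic times.* Let $Q$ be the bridge law from $y$ to $y'$, reweighted by $\mathcal E_{0,s}$ and normalized. Set $s_j=2^{-j}s$, $v_j=(Y_{s_j}-y)/s_j$ and $n_j=\|v_j\|_{L^2(Q)}$.

Given $Y_{s_j}$, the $Q$-law of the path on $[0,s_j]$ is a bridge law reweighted by $\mathcal E_{0,s_j}$. Under the unweighted bridge, $\xi=\sqrt{s_j}(v_{j+1}-v_j)$ is standard normal. Jensen's inequality, Cauchy–Schwarz and (a) give
$$
\mathbb E^Q[\xi^2\mid Y_{s_j}]\le8\ln\mathbb E^Q[e^{\xi^2/8}\mid Y_{s_j}]\le C(1+k|v_j|s_j+k^2s_j).
$$
Thus $n_{j+1}\le n_j+C(s_j^{-1/2}+k+\sqrt{kn_j})$.

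Let $\Lambda=k+d/s+s^{-1/2}$, and let $N\ge1$ be the least index with $s_N\le\Lambda^{-2}$. Then $s_N\asymp\Lambda^{-2}$. Using $\sqrt{kn_j}\le n_j/N+kN$ and iterating, we get $n_N\le C(\Lambda+kN^2)$. Differentiate the Chapman–Kolmogorov identity at time $s_N$, as (a), (b) and (A.1) permit. This yields
$$
|\partial_y\ln G(0,y;s,y')|\le Cs_N^{-1/2}(1+s_Nn_N^2)\le C(\Lambda+k^2N^4/\Lambda).
$$
Finally, $N\le C\ln(2+k^2s)+C\ln(\Lambda/k)$, and $(k/\Lambda)\ln^4(\Lambda/k)$ is bounded. ∎

### A.2 Proof of Lemma 3.2

Equation (3.1) reads $-U_t=\frac12w_y+\frac12w^2+bw+V$. Let the centre of the average follow a piecewise linear path $\phi$. Integrating by parts and completing the square,
$$
-\frac d{ds}\langle U\rangle=\big\langle\tfrac12w^2+(b-\dot\phi)w+V\big\rangle-\int w\chi\chi'\ \ge\ \langle V\rangle-\frac12\int\big((b-\dot\phi)\chi-\chi'\big)^2.\tag{A.2}
$$
This computation is local and applies to every positive solution. The identity with $\dot\phi=0$ and Young's inequality give (a).

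For (b), replace $\chi(x)$ by $k^{1/4}\chi(\sqrt k\,x)$, so that $\int\chi'^2=Ck$. Lemma 3.1(c) shows that the average centred at $x$ differs from $U(\cdot,x)$ by at most $C\sqrt k\ln^4k\le Ck$. Let $\phi$ travel from $x$ to $x_*$ at speed $k$, wait there, and return at speed $k$. During travel the right side of (A.2) is at least $-Ck^2$. During the wait it is at least $\inf_{\mathcal B}(V-\frac12b^2)-C\sqrt k\sup_{\mathcal B}|b|-Ck$. Integration gives (3.5).

If $s-s'<2|x-x_*|/k$, use the constant path instead. All terms of order $k^2(s-s')$ are then absorbed by the last term of (3.5). ∎

### A.3 Proof of Lemma 3.3

We may enlarge $\varepsilon$ so that $\varepsilon\ge1/D$. For $d\ge1$, errors $O(\ln k)$ are then absorbed by $\varepsilon kd$. Put $\Delta=D^2/k$, and let $f_d(u)=d(2\pi u^3)^{-1/2}e^{-d^2/(2u)}$ be the first passage density over distance $d$.

*Step 1: representation.* Let $x\ge\ell$, $d\ge1$, $x+d\le\ell+2D$ and $[s,s+\Delta]\subset I$. Stop the martingale $\mathcal EH$ on hitting $x$ or at time $s+\Delta$. This gives
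$$
H(s,x+d)=\int_0^\Delta g(u)f_d(u)H(s+u,x)\,du+\mathrm{Rem},\tag{A.3}
$$
where $g(u)$ is the expectation of $\mathcal E_{s,s+u}$ conditional on first passage at $s+u$, and $\mathrm{Rem}\ge0$ comes from paths that have not hit $x$. We claim that
$$
|\ln g(u)|\le C\varepsilon(kd+k^2u),\qquad \mathrm{Rem}\le\tfrac12H(s,x+d).\tag{A.4}
$$

If the coefficients are set to zero outside $[\ell,\ell+D^3]$, the first bound is Lemma 3.1(a). With or without the conditioning, the path reaches $\ell+D^3$ with probability at most $Ce^{-cD^6/\Delta}=Ce^{-ckD^4}$. The second moments of both the original and the modified weight are at most $e^{CkD^2}$. By Cauchy–Schwarz the modification is negligible, which proves the first bound.

The same argument bounds the total weight of the paths in Rem by $2e^{\varepsilon kD^2}$. Conditions (C3) and (C2) then give
$$
\mathrm{Rem}\le H(s+D/k,\ell)\,e^{-kD^2/2+o(kD^2)}.
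$$
On the other hand, apply (A.3) from the same starting point with $\ell$ as the target level, and keep only $u\in[D/(2k),D/k]$. By (C2), $H(s,x+d)\ge H(s+D/k,\ell)e^{-CkD}$. This proves (A.4).

*Step 2: slow paths are negligible.* Say that level $x$ has rate $\kappa\in[k/2,k]$ and error $E$ on $[t,t^*]\subset I$ if
$$
U(s,x)\le U(s',x)-\tfrac12\kappa^2(s-s')+E\qquad(t\le s'\le s\le t^*).
$$
Assume this, let $s\in[t,t^*-\Delta]$, and let $\delta\le1/10$ satisfy $\delta^2\ge C_1(\varepsilon+E/(kd))$ for a large constant $C_1$. We show that times $u>(1+\delta)d/\kappa$ contribute at most half of the integral in (A.3).

Put $U_0=U(s+d/\kappa,x)$. The interval $[d/\kappa-k^{-2},d/\kappa]$ contributes at least $\exp(U_0-\kappa d/2-E-C\varepsilon kd)$. At $u=\xi d/\kappa$ with $\xi\ge1+\delta$, the integrand is at most
$$
\exp\Big(U_0-\frac{\kappa d}2\Big(1+\frac{(\xi-1)^2}{\xi}\Big)+E+C\varepsilon kd\,\xi\Big).
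$$
Since $(\xi-1)^2/\xi\ge\delta^2\xi/2$, the assertion follows when $C_1$ is large.

*Step 3: passing to the next level.* Under the same assumptions, for $u\le(1+2\delta)d/\kappa$,
$$
\partial_u\ln f_d(u)=\frac{d^2}{2u^2}-\frac3{2u}\ge\tfrac12\kappa^2(1-C\delta).
$$
Let $0\le\eta\le\delta d/\kappa$ and $s-\eta\ge t$. Compare the term at $u\le(1+\delta)d/\kappa$ in (A.3) with the term at $u+\eta$ in the representation of $H(s-\eta,x+d)$. Both contain the factor $H(s+u,x)$. Steps 1 and 2 give
$$
U(s-\eta,x+d)\ge U(s,x+d)+\tfrac12\kappa^2(1-C\delta)\eta-C\varepsilon kd .
$$
Cover a longer time interval by steps of length $\delta d/\kappa$ and one shorter step. Since $\varepsilon/\delta\le\delta$, level $x+d$ has rate $(1-C\delta)\kappa$ and error $C\varepsilon kd$ on $[t,t^*-\Delta]$. The new error does not depend on $E$.

*Step 4: iteration.* Put $d_j=2^{-j}D$ and $x_j=\ell+D-d_j$, and choose $N$ with $d_N\asymp\ln D$. Then $N=O(\ln D)$. Apply Step 3 from $x_{j-1}$ to $x_j$ for $j=1,\dots,N$. By (C2), the first application allows $\delta=o(1)$. Each later one allows $\delta=C\sqrt\varepsilon$. Since $N\sqrt\varepsilon\to0$ and $(N+1)\Delta\le D^3/k$, level $x_N$ has rate $(1-o(1))k$ and error $C\varepsilon kd_N$ on $[t,t+\Delta]$.

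Now represent $H(t,y_i)$ by (A.3) with target $x_N$ and distances $e_i=y_i-x_N=d_N+O(1)$. By Step 2, times $u\le(1+o(1))d_N/k$ account for at least a quarter of $H(t,y_2)$. For these times both weights $g$ are $e^{o(k)}$, because $\varepsilon d_N\to0$. Moreover,
$$
f_{e_2}(u)/f_{e_1}(u)\le2e^{-(y_2-y_1)e_1/u}\le e^{-k(y_2-y_1)+o(k)}.
$$
This proves the first assertion. The superlevel sets of $\psi$ are intervals, and integrating the first assertion over them gives (3.7). ∎

### A.4 Proof of Proposition 3.4

*Characterization.* Fix an initial state and a deviation $\tilde a$, and let $\delta\le\tau/2$. Write $\Gamma_z=1+|z|+\gamma(z)^2$. Lemma 3.1(c) gives
$$
|w^z(s,x)|\le C(\Gamma_z+|x|),\qquad s\le t+\tau/2.\tag{A.5}
$$
Let $h^{z,\delta}$ be the conditional moment in (2.1) for the perturbed strategy, and let $\widetilde R$ be its excess log return on $[t,t+\delta]$. The Markov property gives $p(\tau,z-y)h^{z,\delta}=\mathbb E[e^{-q\widetilde R}H^z(t+\delta,Y_{t+\delta})]$. Applying Itô's formula to $U^z$ and then Girsanov's theorem,
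$$
\frac{h^{z,\delta}}{h^z}=\widetilde{\mathbb E}^z\exp\Big(-q\int_t^{t+\delta}\Theta^z_s\,ds\Big),\qquad \Theta^z=(\tilde a-a)(\theta+\rho w^z)-\frac\gamma2(\tilde a^2-a^2).
$$
Under the new measure, $B^1$ has drift $w^z-\rho q\tilde a$ and $B^2$ has drift $-\sqrt{1-\rho^2}\,q\tilde a$. The change of measure is valid because (A.5) gives linear growth.

By Gronwall's inequality, $\sup_s|\Theta^z_s|\le C(\Gamma_z+W^*)$, where $W^*$ is the maximal absolute value of a Brownian motion over a time $\tau/2$. Hence $-(q\delta)^{-1}\ln(h^{z,\delta}/h^z)$ is bounded in absolute value by $C\Gamma_z$, and it tends to $\Theta^z_t$. Dominated convergence yields
$$
\lim_{\delta\downarrow0}\frac{J^\delta-J}\delta=(\tilde a-a)(\theta+\rho\bar w)-\frac m2(\tilde a^2-a^2).\tag{A.6}
$$
This is nonpositive for all deviations exactly when (3.8) holds.

*Existence.* For $K<\infty$, the policies form a closed convex subset of $C([0,T)\times\mathbb R)$ with the topology of locally uniform convergence. Let $\Phi(a)$ be the right side of (3.8).

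For each $z$, Lemma 3.1(a) and the interior estimates make $w^z$ locally equicontinuous, uniformly over policies. By (A.5), the same holds for $\bar w$. Thus $\Phi$ has relatively compact range.

Suppose $a_n\to a$ locally uniformly. Under each bridge law the weights $\mathcal E_{t,T}$ converge in probability, and they are bounded in $L^2$. So the kernels $H^z$ converge pointwise. By equicontinuity the functions $w^z$ converge locally uniformly, and (A.5) gives $\Phi(a_n)\to\Phi(a)$. The Schauder–Tychonoff theorem provides a fixed point. ∎

### A.5 Proof of Proposition 4.1

Let $q>0$ and suppose that a positive solution exists. Since $b^2\le q^2a^2$,
$$
V-\tfrac12\big(1+\tfrac1{2q}\big)b^2\ge\tfrac q4a^2-q\theta a .
$$
By Young's inequality, the right side of (A.2) is at least $c\langle a^2\rangle-C(1+\dot\phi^2)$, with constants depending on $q$.

Let $\phi$ move from $0$ to $-n$ during the first third of $I=[s',s]$, wait during the second third, and return during the last. Then
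$$
\langle U\rangle(s')-\langle U\rangle(s)\ge c\inf_{I\times[-n-1,-n+1]}a^2-C(1+n^2).
$$
The left side does not depend on $n$, while the right side tends to infinity. This is a contradiction. For $\rho=0$, formula (4.5) of DDHS gives $a=\theta/m$, which grows exponentially as $y\to-\infty$. ∎

### A.6 Proof of Theorem 4.2

Put $D_0=\sigma^{-1}\ln K$ and $\eta=|\rho|\sqrt K\ln^{12}K$, so that $\eta\to0$.

*Step 1: bounds on the equilibrium.* Since $|\rho|K\le\sqrt K$ eventually, the coefficients (3.3) have size $C(\sqrt K+K\sqrt\gamma+K\gamma)$. For $y\le D_0^3$ and $j\in\{0,\frac12,1\}$,
$$
\mathbb E_{t,y}\big[\gamma(Z)^j(\ln K+Z^+)^4\big]\le Cm^j\ln^{12}K .
$$
Lemma 3.1(c) therefore gives
$$
|\rho\bar w|\le C\eta\big(1+\sqrt{Km}+\sqrt K\,m\big)\qquad(\tau\ge1/K,\ y\le D_0^3).
$$
In this region, for large $K$, (3.8) implies
$$
a=K\ \text{ if }Km\le\theta/2,\qquad\qquad \frac{|a|}K\le C\Big(\frac1{Km}+\frac1{\sqrt{Km}}+\frac1{\sqrt K}\Big).\tag{A.7}
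$$
Since $Km\asymp e^{\sigma(y+D_0)}$, there is $x_*=-D_0-O(1)$ such that $a=K$ on $[0,T-1/K]\times[x_*-1,x_*+1]$. For $y$ in a bounded set and $\tau\ge1/K$, we have $a=O(\sqrt K)$. There the limit does not bind, and $b^2+|V|=O(K)$ for each fixed $z$.

Fix $t_2<T$ and a centre for $\langle\cdot\rangle$. In Steps 2 and 3, constants may depend on these and on $z$.

*Step 2: states $z>0$.* Put $k=K\sqrt{q\gamma}$, $\ell=-D_0+\sqrt{D_0}$ and $D=-\ell$. Near $x_*$ we have $b=O(\sqrt k)$ and $V-\frac12b^2=\frac12k^2+O(k)$. By (3.5),
$$
U^z(s',x)\ge U^z(s,x)+\tfrac12k^2(s-s')-Ck(1+|x-x_*|)\tag{A.8}
$$
for $|x|\le D$ and $s'\le s\le T-D/k$. At $s=T-D/k$, Lemma 3.1(a) gives $U^z(s,x)\ge-CkD$. Combining this with (A.8) and Lemma 3.1(b), we obtain for $\tau\ge D/k$
$$
\sup_xU^z(t,x)\le\tfrac12k^2\tau+Ck,\qquad U^z(t,x)\ge\tfrac12k^2\tau-CkD\quad(|x|\le D).\tag{A.9}
$$

Lemma 3.3 now applies, uniformly in $t\le t_2$. Condition (C1) follows from (A.7), because $Km\ge e^{\sigma\sqrt{D_0}}$ for $y\ge\ell$. Condition (C2) is (A.8), because $|\ell-x_*|=O(\sqrt D)$. Condition (C3) follows from (A.9). Thus $\langle w^z\rangle\le-k+o(k)$ on $[0,t_2]$.

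On the other hand, (3.4) and (A.9) give $\int_0^{t_2}\langle(w^z)^2\rangle\le k^2t_2+o(k^2)$. Expanding the square,
$$
\int_0^{t_2}\langle(w^z+k)^2\rangle\le k^2t_2-2k^2t_2+k^2t_2+o(k^2)=o(K^2).
$$

*Step 3: states $z<0$.* Here $-1<q<0$, so $V\le\theta^2/(2\gamma)$. Lemma 3.1(b) gives $U^z\le C\ln K$ for $t\le t_2$. For bounded $x$, Lemma 3.1(a) gives $U^z(T-1/K,x)\ge-CK$. Apply (3.5) with $k=K$ and the detour point equal to $x$ to get $U^z(t,x)\ge-CK$ for $t\le t_2$. Then (3.4) yields $\int_0^{t_2}\langle(w^z)^2\rangle=O(K)$.

*Step 4: aggregation.* For every $z\ne0$ we have shown that $w^z/K\to-\sqrt{\gamma q^+}$ in $L^2_{\mathrm{loc}}$. Minkowski's inequality, the second bound in (3.6) and the Gaussian decay of $p$ give $\bar w/K\to-m\Psi$ in $L^2_{\mathrm{loc}}$. The limit does not bind locally, so (3.8) gives (4.1).

Steps 2 and 3 also show that $\ln h^z/(qK^2)\to\frac12\gamma\tau\mathbf 1_{z>0}$ pointwise. The first bound in (3.6) and dominated convergence give (4.2). ∎

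### A.7 Proof of Theorem 4.3

Constants may now depend on $\rho$ and $\sup|a|$. Write $M(s)=\sup_y|a(s,y)|$.

*Proof of (R1).* We bound $F(y)=\mathbb E_{t,y}\ln h^Z(t,y)$ in two ways as $y\to-\infty$.

Fix $t_2\in(t,T)$. Apply Itô's formula to $\ln h^z$ under the bridge law and integrate over $z$. Lemma 3.1 supplies the integrability, and we get
$$
F(y)=\mathbb E\ln h^Z(t_2,Y_{t_2})+\mathbb E\int_t^{t_2}\Big(\tfrac12(\partial_y\ln h^Z)^2+bw^Z+V\Big)(s,Y_s)\,ds .
$$
For $y\le0$, Jensen's inequality and Cauchy–Schwarz bound the first term below by $-\mathbb E[q(Z)R_{t_2}]\ge-C\sqrt{T-t_2}$. In the second term,
$$
bw^Z+V=a(\theta+\rho w^Z)+O\big(\gamma(Z)(1+\gamma(Z)+|w^Z|)\big).
$$
By Lemma 3.1(c), the error tends to zero in $L^1$ as $y\to-\infty$. Given $Y_s$, both $w^Z$ and $\partial_y\ln h^Z$ have mean $\bar w$. Moreover, (A.6) with $\tilde a=a_*$ gives $a(\theta+\rho\bar w)\ge a_*(\theta+\rho\bar w)-\frac12ma_*^2$. Up to terms vanishing in $L^1$, the conditional mean of the integrand is therefore at least
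$$
\tfrac12\bar w^2+a_*(\theta+\rho\bar w)\ge\theta a_*-\tfrac12\rho^2a_*^2 .
$$
Letting $y\to-\infty$ and then $t_2\uparrow T$,
$$
\liminf_{y\to-\infty}F(y)\ge\tau\big(\theta a_*-\tfrac12\rho^2a_*^2\big).\tag{A.10}
$$

Suppose that $\bar M:=\tau^{-1}\int_t^TM<a_*$, and set $\nu=\rho\bar M$. For $z\le0$, Jensen's inequality gives $\ln h^z\le(1-\gamma(z))\ln\mathbb E[e^{R_t}\mid Z=z]$. By Lemma 3.1(a), the term containing $\gamma(z)$ and the states $z>0$ contribute $o(1)$ as $y\to-\infty$. Using $\mathbb E(Z-y)=0$ and Jensen's inequality again,
$$
F(y)\le\mathbb E\ln\mathbb E[e^{R_t}\mid Z]+o(1)\le\ln\mathbb E\,e^{R_t-\nu(Z-y)}+o(1).
$$
The variable $e^{R_t-\nu(Z-y)}$ is a stochastic exponential multiplied by $\exp\int_t^T\big((\theta-\rho\nu)a+\frac12\nu^2\big)ds$. Since $\theta-\rho\nu>0$,
$$
\limsup_{y\to-\infty}F(y)\le\tau\big(\theta\bar M-\tfrac12\rho^2\bar M^2\big).
$$
This contradicts (A.10), because $x\mapsto\theta x-\frac12\rho^2x^2$ is strictly increasing on $[0,\theta/\rho^2]$.

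*Proof of (R2).* By (R1), $\int_t^TM^2\ge a_*^2\tau$. Fix $\delta>0$. Approximate $M$ from below by maxima over compact intervals, and use uniform continuity of $a$ on compact sets. This gives times $t=s_0<\dots<s_n<T$ with $T-s_n\le\delta$, points $x_i$ and numbers $M_i\ge0$ with two properties. First, $|a|\ge M_i$ on $[s_{i-1},s_i]$ times a neighborhood of $x_i$. Second,
$$
\sum_iM_i^2(s_i-s_{i-1})\ge a_*^2\tau-\delta .
$$
Let $z=y+\zeta$ with $\zeta$ fixed and $y\to\infty$. Then
$$
V-\tfrac12b^2=\tfrac12(1-\rho^2)q^2a^2+O(q).\tag{A.11}
$$
Apply (3.5) on each $[s_{i-1},s_i]$ with $k=q$, $x=y$ and $x_*=x_i$. Lemma 3.1(a) gives $U^z(s_n,y)\ge-C\delta q^2-o(q^2)$. Summing and letting $\delta\downarrow0$,
$$
\liminf_{y\to\infty}q^{-2}\ln h^{y+\zeta}(t,y)\ge\tfrac12(1-\rho^2)a_*^2\tau .
$$
Divide (2.1) by $\gamma(y)$ and apply Fatou's lemma in $\zeta$, as (3.6) permits. Since $q/\gamma(y)\to e^{\sigma\zeta}$, this proves (R2).

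*Proof of (R3).* If $|\alpha|=\sup|a|$, the assertion follows from (R1). Otherwise choose $M_1\in(|\alpha|,\sup|a|)$, and a rectangle $[t_0,t_1]\times[x_*-\varrho,x_*+\varrho]$ with $t_0<t_1<T$ and $\varrho>0$ on which $\min|a|>M_1$. Put
$$
\kappa=\sqrt{(1-\rho^2)(M_1^2-\alpha^2)},\qquad t'=(t_0+t_1)/2 .
$$
Let $z=y+\zeta$ with $\zeta$ fixed and $y\to\infty$, and set $k=\kappa q$, $\ell=\sqrt y$ and $D=y-\ell$.

*Step 1: removing the constant.* Let $b_0,V_0$ be the coefficients (3.3) at $a=\alpha$, and let $\lambda_0=V_0-\frac12b_0^2$. Define
$$
\widehat U(s,x)=U^z(s,x)+b_0(x-z)-\lambda_0(T-s).
$$
By the definition of $G$, this is the logarithm of the kernel with coefficients $\hat b=b-b_0$ and $\widehat V=V-V_0-b_0\hat b$. These satisfy $|\hat b|\le Ck|a-\alpha|$ and $|\widehat V|\le Ck^2|a-\alpha|$. By (A.11),
$$
\widehat V-\tfrac12\hat b^2=\tfrac12(1-\rho^2)q^2(a^2-\alpha^2)+O(q).
$$

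*Step 2: the hypotheses of Lemma 3.3.* We verify them for $\widehat U$, uniformly in $t\in[t_0,t']$. Condition (C1) follows from (4.3). A detour to $x_*$ in (3.5) gives
$$
\widehat U(s,\ell)\le\widehat U(s',\ell)-\tfrac12k^2(s-s')+O(k\sqrt y),\qquad t_0\le s'\le s\le t_1,\tag{A.12}
$$
which implies (C2).

For (C3), fix $t_2\in(t_1,T)$ and let $s'\in[t_0,t'+D^3/k]$. Start from $x\ge\ell$ and stop on hitting $\ell$ or at time $t_2$. Until then $\widehat V\le\varepsilon k^2$, where $\varepsilon\to0$ by (4.3). Optional stopping gives
$$
\widehat U(s',x)\le\max\Big\{\sup_{s'\le s\le t_2}\big[\widehat U(s,\ell)+\varepsilon k^2(s-s')\big],\ \sup\widehat U(t_2,\cdot)+\varepsilon k^2T\Big\}.
$$
By (A.12), the terms with $s\le t_1$ are at most $\widehat U(s',\ell)+O(k\sqrt y)$. For $s\in[t_1,t_2]$, (3.5) with detour point $\ell$ gives $\widehat U(s,\ell)\le\widehat U(t_1,\ell)+o(k^2)$. Lemma 3.1(a) and (b) give
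$$
\sup\widehat U(t_2,\cdot)\le\widehat U(t_2,\ell)+Ck^2(T-t_2)+o(k^2),
$$
with $C$ independent of $t_2$. Finally, (A.12) gives $\widehat U(t_1,\ell)\le\widehat U(s',\ell)-\frac15k^2(t_1-t_0)$ for large $y$. Choose $t_2$ so that $C(T-t_2)<\frac15(t_1-t_0)$. All remaining terms are then eventually at most $\widehat U(s',\ell)$, which proves (C3).

*Step 3: the equilibrium condition.* We have $w^z=\partial_x\widehat U+\rho q\alpha$. Apply (3.7) with the log-concave weight $\chi^2(\cdot-y)\,p(\tau,z-\cdot)$. For each $\zeta$,
$$
\limsup_{y\to\infty}\int_{t_0}^{t'}\!\!\int\chi^2(x)\,p(\tau,\zeta-x)\frac{w^{y+\zeta}(t,y+x)}{\gamma(y)}\,dx\,dt\le(\rho\alpha-\kappa)e^{\sigma\zeta}\int_{t_0}^{t'}\!\!\int\chi^2(x)\,p(\tau,\zeta-x)\,dx\,dt .
$$
The second bound in (3.6) and Cauchy–Schwarz provide a majorant that is integrable in $\zeta$. By the reverse Fatou lemma,
$$
\limsup_{y\to\infty}\int_{t_0}^{t'}\!\!\int\chi^2(x)\frac{\bar w(t,y+x)}{\gamma(y)}\,dx\,dt\le(\rho\alpha-\kappa)\int_{t_0}^{t'}\!\!\int\chi^2(x)\,m(t,x)\,dx\,dt .
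$$
Since $|\alpha|<K$, the limit does not bind on this window for large $y$. Hence $\bar w=(ma-\theta)/\rho$ there, and $\bar w(t,y+x)/\gamma(y)\to\alpha\,m(t,x)/\rho$ uniformly. It follows that $\alpha/\rho\le\rho\alpha-\kappa$, so $(1-\rho^2)|\alpha|\ge|\rho|\kappa$. Squaring gives $\alpha^2\ge\rho^2M_1^2$. Let $M_1\uparrow\sup|a|$ and use (R1). ∎
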